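# Minimax Regret Analysis of Sleeping Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sleeping dueling bandits, a learner repeatedly compares two items from an available set that varies arbitrarily over time, and competes with the best available item. We determine the minimax regret of this problem up to logarithmic factors. Let $K$ be the number of items, $A\ge3$ the largest number available at once, and $T\ge K^{5/2}$ the number of rounds. The minimax strong regret is $\tilde\Theta(\sqrt{AKT})$, and the minimax weak regret is $\tilde\Theta\big(\sqrt{\min\{A,\sqrt K\}\,KT}\big)$. With unrestricted availability, the two rates are therefore $K\sqrt T$ and $K^{3/4}\sqrt T$, although both are $\sqrt{KT}$ when no item sleeps. The lower bounds adapt a construction of Uba and Yamaguchi for matching markets, in which the availability schedule forces pairs to be explored separately. The upper bound on weak regret identifies the limit of every such construction.

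## 1 Introduction

The dueling bandit problem [16] models learning from noisy pairwise comparisons. It has two standard performance measures. *Strong regret* charges the learner for both compared items, while *weak regret* charges only for the better one. The latter is appropriate when a user is shown two options and needs just one of them to be good.

In applications such as recommendation, the items on offer change from round to round. Saha and Gaillard [11] modeled this by combining dueling bandits with sleeping bandits [7]. Preferences are stochastic and consistent with a total order, and availability is adversarial.

For numerical stochastic rewards, sleeping changes the worst-case regret by at most a logarithmic factor [7]. For comparisons, its cost has remained undetermined. To our knowledge, the best bounds for either notion of regret were the lower bound $\Omega(\sqrt{KT})$ of the non-sleeping problem and the upper bound $\mathrm O(K\sqrt{T\log K})$ implied by contextual dueling bandits [5].

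We close this polynomial gap for both notions. Our starting point is a lower bound of Uba and Yamaguchi [14] for *sleeping competing bandits*. They keep a group of players present and show it one variable arm at a time, so that each player–arm pair needs its own exploration. The same schedule turns out to be the hardest one for strong regret, up to a logarithmic factor. Under weak regret the learner can hedge against it, and a different exponent appears.

### 1.1 Main Contributions

- **Regret Lower Bounds:** We prove that the strong regret is $\Omega(\sqrt{AKT})$ (Theorem 1) and the weak regret is $\Omega\big(\sqrt{\min\{A,\sqrt K\}KT}\big)$ (Theorem 2).

- **Regret Upper Bounds:** Our main result is that weak regret $\tilde{\mathrm O}(K^{3/4}\sqrt T+K^2)$ is achievable for every availability sequence (Theorem 4). The proof uses minimax duality, so it establishes the existence of a policy but not an efficient implementation. We also give a short proof of the essentially known bound $\mathrm O(\sqrt{AKT\log K})$ (Theorem 3), which covers the remaining cases.

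For $A=K$, the results compare as follows, up to logarithmic factors.

| | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|
| Strong regret | $\sqrt{KT}$ | $K\sqrt T$ | $K\sqrt T$ |
| Weak regret | $\sqrt{KT}$ | $K\sqrt T$ | $K^{3/4}\sqrt T$ |

## 2 Related Work

### 2.1 Dueling Bandits

Both notions of regret appear in Yue et al. [16]. Without sleeping, strong regret $\mathrm O(\sqrt{KT})$ is achievable [12]. Weak regret has been studied for a fixed item set [4, 10, 15], with an emphasis on gap-dependent bounds.

### 2.2 Sleeping Bandits

Kleinberg, Niculescu-Mizil, and Sharma [7] introduced regret against an ordering of the arms. Our lower bounds combine their device of retiring a winner after each block of rounds with the pair-by-pair exploration of [14].

The closest work is that of Saha and Gaillard [11]. They proved gap-dependent upper bounds and a lower bound of order $\sum_{i<j}\log T/\Delta(i,j)$. That lower bound already indicates a cost for every pair, but it is asymptotic and concerns strong regret only. Their distribution-free upper bound grows as $T^{2/3}$, and Gaillard, Saha, and Dan [6] later obtained $\mathrm{poly}(K)\sqrt T$. Treating the $K!$ orders as policies in the algorithm of Dudík et al. [5] gives $\mathrm O(K\sqrt{T\log K})$.

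### 2.3 Proof Techniques

We use the information-theoretic analysis of Russo and Van Roy [9] together with minimax duality, as in [3]. The division of data into ordered, conditionally independent layers follows Auer [1]. The leave-one-out argument in Lemma 3 is related to arguments in adaptive data analysis [2].

## 3 Model and Proposed Methods

### 3.1 Basic Notation and Definitions

Let $[K]=\{1,\dots,K\}$ be the set of items, where $K\ge2$. An *instance* is fixed before play and consists of:

- a total order $\succ$ on $[K]$;
- a skew-symmetric matrix $\Delta\in[-\frac12,\frac12]^{K\times K}$ with $\Delta(x,y)\ge0$ whenever $x\succ y$;
- nonempty sets $S_1,\dots,S_T\subseteq[K]$, each of size at most $A$.

The learner knows $K$, $A$, and $T$. In round $t$, it observes $S_t$ and chooses $x_t,y_t\in S_t$, possibly equal. It then observes an independent Bernoulli outcome with mean $\frac12+\Delta(x_t,y_t)$.

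The *winner* $w_t$ is the first item of $S_t$ under $\succ$. We repeatedly use the fact that
$$\Delta(w_t,y)\ge0\quad\text{for all }y\in S_t.\tag{1}$$

A *weight vector* is a nonnegative vector $v$ on $S_t$ with total mass at most one. We write $\Delta(x,v)=\sum_yv(y)\Delta(x,y)$, and $u_C$ denotes the uniform distribution on $C$.

### 3.2 Definitions of Regret

**Definition 1 (Strong/Weak Regret).** The strong and weak regrets of a policy are, respectively,
$$\mathbb E\sum_{t=1}^T\frac{\Delta(w_t,x_t)+\Delta(w_t,y_t)}2\qquad\text{and}\qquad\mathbb E\sum_{t=1}^T\min\{\Delta(w_t,x_t),\Delta(w_t,y_t)\}.$$
Their minimax values over randomized policies and instances are denoted by $\mathcal R^{\mathrm s}$ and $\mathcal R^{\mathrm w}$.

Clearly $\mathcal R^{\mathrm w}\le\mathcal R^{\mathrm s}$. For a fixed order, both regrets are continuous in $\Delta$. Hence requiring strict preferences does not change the minimax values.

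### 3.3 Proposed Methods

By the minimax theorem (Appendix A), it suffices to construct a policy for each finitely supported prior on instances. We fix such a prior, so the policy can compute conditional expectations.

The method combines two ways of learning. If the winner lies in a known set of $h$ items, then roughly $Kh/\varepsilon^2$ duels give average accuracy $\varepsilon$, because the order has entropy at most $K\ln K$. If opponents are spread over $h$ items, then roughly $K^2/(h\varepsilon^2)$ duels estimate the average advantages over them to accuracy $\varepsilon$, because old duels can be reused. The two costs coincide at $h=\sqrt K$.

Accordingly, the policy builds a candidate set $C$ and a shortlist $H$ of about $\sqrt K$ items. One played item is drawn from the posterior on $H$, and it is good when $w_t\in H$. The other is uniform on $C$, and it is good when $w_t\notin H$.

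Let $\lambda=\lceil2\ln(8K^2T)\rceil$, so that $\lambda\ge7$ and $2^\lambda>KT$. Let $s$ and $\bar h$ be the powers of two with $\sqrt K\le s<2\sqrt K$ and $K\le\bar h<2K$.

#### Modules

The policy consists of $M$ *modules*. Each occurrence of a module in the fully unrolled Algorithm 4 is a separate module, and they are numbered in order of occurrence. Across rounds, each module keeps a *record* of the times, pairs, and outcomes of its own duels.

In a *regular* round, Algorithm 4 is computed from the current records. Each module that is reached proposes a sub-probability distribution on pairs. One of the $M$ modules is then drawn uniformly as the *owner* of the round. A pair is drawn from its proposal, and the outcome is added to the owner's record only. With the remaining probability, or if the owner was not reached, a *default pair* is played and its outcome is discarded.

Let $\mathcal F_t^k$ be generated by $S_1,\dots,S_t$, the owners before round $t$, and the records of modules $1,\dots,k$ before round $t$. These $\sigma$-fields increase in both $t$ and $k$. Whether module $k$ is reached, and its input, are $\mathcal F_t^{k-1}$-measurable.

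Each module has a fixed rate $\alpha\in(0,1]$ and is of one of two types.

**Posterior module.** Module $k$ computes $\pi(x)=\mathbb P(w_t=x\mid\mathcal F_t^k)$. For weight vectors $p,p'$ specified by the algorithm, it proposes $(x,y)$ with probability $\alpha p(x)p'(y)$.

**Table module.** The input is a weight vector $v$. Let $N(x,y)$ be the number of duels of the ordered pair $(x,y)$ in its record. The module computes
$$V=\frac1T+\max_{x\in S_t}\sum_y\frac{v(y)}{N(x,y)},\tag{2}$$
and proposes $(x^\star,y)$ with probability $\alpha v(y)$, where $x^\star$ is the smallest maximizer.

A table also supplies two estimates of $v(y)\Delta(x,y)$, obtained from two disjoint groups of $\lfloor N(x,y)/2\rfloor$ recorded outcomes. We attach the variance proxy $v(y)^2/N(x,y)$ to both. Changing their sign gives estimates of $v(y)\Delta(y,x)$.

**Warm-up rounds.** If $S_t$ contains an ordered pair for which some table has fewer than two outcomes, round $t$ is used to collect one. There are at most $2MK^2$ such rounds, and they are determined by the availability sequence. All other rounds are regular, so $N(x,y)\ge2$ in (2).

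#### Subroutines

The first subroutine deletes rows with small sums and columns with clearly positive sums.

> **Algorithm 1: Peel**
>
> **Input:** Two estimates $B^1,B^2$ of a matrix $B$ with rows $R$ and columns $Q$, variance proxies $\sigma_{ij}^2$, and a threshold $\tau>0$.
>
> 1. Define $\beta_i=\big(\lambda\sum_{j\in Q}\sigma_{ij}^2\big)^{1/2}$ and $\gamma_j(R')=\big(\lambda\sum_{i\in R'}\sigma_{ij}^2\big)^{1/2}$. Set $R'=R$ and $Q'=Q$.
> 2. Call a row $i\in R'$ deletable if $\sum_{j\in Q'}B^1_{ij}\le\tau+\beta_i$. Call a column $j\in Q'$ deletable if $\sum_{i\in R'}B^2_{ij}>\gamma_j(R')$.
> 3. While a deletable row or column exists, delete the first one in a fixed order.
> 4. Return the remaining sets $R^\star,Q^\star$.

The second produces opponents that are cheap to explore against, while keeping enough weight on the winner.

> **Algorithm 2: Refine$(H,h)$**
>
> **Input:** $H\subseteq S_t$ with $|H|\le h$, where $h\ge s$.
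>
> 1. Set $v_0=\mathbf 1_H/h$.
> 2. For $r=1,\dots,\lambda$, use two modules of rate $\alpha_r=(s/h)4^{r-\lambda}$:
>    - Give $v_{r-1}$ to a table module.
>    - Let a posterior module compute $\pi_r$. Set $v_r=\min\{v_{r-1},\pi_r\}$ coordinatewise. This module uses $(p,p')=(\pi_r,v_r)$.
> 3. Return $v_\lambda$.

The third attempts to halve the shortlist.

> **Algorithm 3: Shrink$(C,H,h)$**
>
> **Input:** $H\subseteq C\subseteq S_t$ with $h/2<|H|\le h$.
>
> 1. Set $v=\mathrm{Refine}(H,h)$. Give $v$ to a table module $k$ of rate $s/h$, and set $\rho=\sqrt{\lambda V/h}$.
> 2. Compute $\Lambda=\mathbb E[\mathbf 1\{w_t\in H\}/v(w_t)\mid\mathcal F_t^k]$. If $\Lambda>2(\lambda+1)h$, *decline* and return $(C,H)$.
> 3. Run Peel on the table's estimates of $B_{yx}=v(y)\Delta(y,x)$, with rows $y\in H$, columns $x\in C$, and $\tau=8|C|\rho/h$.
> 4. Let $W=\{y\in H:\beta_y>\tau\}$. Return $C'=Q^\star$ and $H'=(R^\star\cup W)\cap Q^\star$.

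Here and below, $0/0=0$.

#### Shortlist-and-Spread Algorithm

> **Algorithm 4: Shortlist-and-Spread** (regular round $t$)
>
> 1. Set $C=S_t$.
> 2. Perform at most $\lambda$ passes of the following:
>    - Set $c_0=|C|$ and $H=C$.
>    - For each power of two $h$ with $s<h\le\bar h$, in decreasing order, repeat $\lambda$ times: if $h/2<|H|\le h$, set $(C,H)=\mathrm{Shrink}(C,H,h)$.
>    - If $|C|\ge c_0/2$, go to Step 3.
> 3. If $C=\emptyset$ or $|H|>s$, choose an arbitrary default pair and stop.
> 4. Set $v=\mathrm{Refine}(H,s)$. Let a posterior module of rate $1$ compute $\pi$, and set $q=\pi(\cdot\mid H)$, or $q=u_C$ if $\pi(H)=0$. This module uses $(p,p')=(v,q)$.
> 5. Draw the default pair as $x\sim q$ and $y\sim u_C$.

There are at most $\lambda^3$ occurrences of Shrink, so $M\le(\lambda^3+1)(2\lambda+1)\le3\lambda^4$.

## 4 Regret Lower Bounds

Both proofs draw a random instance before play. It consists of $m$ blocks of length $L=\lfloor T/m\rfloor$, and any leftover rounds offer a single item. Entries of $\Delta$ are zero unless they are specified or follow from skew-symmetry.

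The first construction follows the schedule of [14]: a pool of items meets one variable item at a time.

**Theorem 1.** *If $K\ge3$, $2\le A\le K$, and $T\ge AK$, then $\mathcal R^{\mathrm s}\ge\sqrt{AKT}/320$.*

*Proof.* **Common Settings.** Let $m=\lfloor K/3\rfloor$, $n=\min\{A-1,m\}$, and $\varepsilon=\sqrt{n/(32L)}$. Since $L\ge n$, we have $\varepsilon\le\frac14$. Reserve a pool of $2m$ items and $m$ variable items $z_1,\dots,z_m$.

Block $b$ offers $P_b\cup\{z_b\}$, where $P_b$ consists of the first $n$ pool items not yet *promoted*. Each block promotes at most one item, so $P_b$ exists. The block is of one of two kinds, each with probability $\frac12$.

**Reference Block.** Set $\Delta(z_b,x)=\varepsilon$ for all $x\in P_b$.

**Alternative Block $i$.** Promote a uniformly random $i\in P_b$. Set $\Delta(i,z_b)=\varepsilon$, and $\Delta(z_b,x)=\varepsilon$ for the other $x\in P_b$.

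To obtain a consistent order, list for $b=1,\dots,m$ the item promoted in block $b$ (if any) followed by $z_b$, and then list all remaining items. The winner is $z_b$ in a reference block and $i$ in alternative block $i$.

**Regret Analysis.** Condition on the choices and observations of the earlier blocks. They do not affect the law of the choice made in block $b$. Let $Z$ count the rounds of the block in which $(z_b,z_b)$ is played, and let $N_i$ count the duels between $z_b$ and $i$. Write $\mathbb E_0$ and $\mathbb E_i$ for the two kinds of block.

The regret is at least $\frac\varepsilon2(L-Z)$ in the reference block and at least $\frac\varepsilon2Z$ in an alternative block. The reference block and alternative block $i$ differ only on the pair $\{z_b,i\}$. Thus (A.1) gives
$$\mathbb E_iZ\ge\mathbb E_0Z-L\sqrt{8\varepsilon^2\,\mathbb E_0N_i}.$$

Since $\sum_iN_i\le L$, the square root averages over $i$ to at most $\sqrt{8\varepsilon^2L/n}=\frac12$. The expected regret of the block is therefore at least
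$$\frac\varepsilon4(L-\mathbb E_0Z)+\frac\varepsilon4\Big(\mathbb E_0Z-\frac L2\Big)=\frac{\varepsilon L}8.$$

Summing over blocks gives $\sqrt{nm\cdot mL}/(8\sqrt{32})$. The claim follows from $n\ge A/5$, $m\ge K/5$, and $mL\ge T/2$. ∎

On these instances, playing $z_b$ together with any pool item has zero weak regret. To force weak regret, the winner must also beat the other candidates. We keep this from being discovered in advance by using blocks that have no pair in common.

**Theorem 2.** *Let $3\le A\le K$ and $A'=\min\{A,\sqrt K\}$. If $T\ge A'K$, then $\mathcal R^{\mathrm w}=\Omega(\sqrt{A'KT})$.*

*Proof.* **Common Settings.** Suppose first that $K\ge144$. By Bertrand's postulate, there is a prime $d$ with $\sqrt K/2<d\le\sqrt K$. Identify $d^2$ items with the points of $\mathbb F_d^2$, and consider the $d^2$ non-vertical lines. Each line has $d$ points, each point lies on $d$ of the lines, and two lines share at most one point.

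Set
$$m=\lfloor d^2/4\rfloor,\qquad n=\min\{A,\lfloor d/2\rfloor\}\ge3,\qquad\varepsilon=\tfrac1{12}\sqrt{n/L}\le\tfrac1{12}.$$

Each block promotes one item. Before any block, fewer than $d^2/4$ items are promoted, so the average line contains fewer than $d/4$ of them. Hence more than half of the lines contain at least $d/2$ unpromoted items. The block offers the first $n$ unpromoted items of the first such line that has not been used.

**Alternative Block $i$.** Promote a uniformly random offered item $i$, and set $\Delta(i,x)=\varepsilon$ for every other offered item $x$.

No pair of distinct items occurs in two blocks, so $\Delta$ is well defined. It is consistent with listing the promoted items first, in order of promotion. Thus $i$ is the winner of its block.

**Regret Analysis.** Conditionally on the earlier blocks, $i$ is uniform. Let $\mathbb E_0$ refer to a block in which all duels are fair, and let $N_i$ count the rounds of the block in which $i$ is played. By (A.1) and $\sum_iN_i\le2L$,
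$$\frac1n\sum_i\mathbb E_iN_i\le\frac1n\sum_i\Big(\mathbb E_0N_i+L\sqrt{2\varepsilon^2\,\mathbb E_0N_i}\Big)\le\frac{2L}n+2\varepsilon L\sqrt{\frac Ln}\le\frac{5L}6.$$

A round without $i$ has weak regret $\varepsilon$. The total is therefore at least $m\varepsilon L/6=\sqrt{nm\cdot mL}/72=\Omega(\sqrt{A'KT})$.

For $K<144$, the same calculation with one block of three items gives $\Omega(\sqrt T)$, which suffices. ∎

## 5 Regret Upper Bounds

Expectations in this section include the prior. A sum over $t$ that concerns a module or subroutine runs over the regular rounds in which it is reached. All lemmas are proved in Appendix B.

For a posterior module $k$, define
$$\mu(x,y)=\mathbb E[\Delta(x,y)\mid\mathcal F_t^k],\qquad\mu_z(x,y)=\mathbb E[\Delta(x,y)\mid\mathcal F_t^k,\ w_t=z],$$
$$D(x,y)=\sum_z\pi(z)\big(\mu_z(x,y)-\mu(x,y)\big)^2,\qquad D(p,p')=\sum_{x,y}p(x)p'(y)D(x,y).$$
Terms with $\pi(z)=0$ are omitted. For $\pi(z)>0$, the definition gives
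$$|\mu_z(x,y)-\mu(x,y)|\le\sqrt{D(x,y)/\pi(z)}.\tag{3}$$

**Lemma 1.** *A table module of rate $\alpha$ satisfies $\mathbb E\sum_tV\le MK^2\lambda/\alpha$. A posterior module of rate $\alpha$ satisfies $\mathbb E\sum_tD(p,p')\le MK\ln K/(2\alpha)$.*

**Lemma 2.** *Let $H\subseteq S_t$ and a weight vector $v$ be $\mathcal F_t^k$-measurable. Suppose that $\pi(H)>0$, and that $v(x)>0$ for every $x\in H$ with $\pi(x)>0$. Then $q=\pi(\cdot\mid H)$ satisfies*
$$\mathbb E[\mathbf 1\{w_t\in H\}\Delta(w_t,q)\mid\mathcal F_t^k]\le\Big(\sum_{x\in H}\frac{\pi(x)}{v(x)}\Big)^{1/2}D(v,q)^{1/2}.$$

**Theorem 3.** $\mathcal R^{\mathrm w}\le\mathcal R^{\mathrm s}\le\sqrt{AKT\ln K/2}$.

*Proof.* Use a single posterior module, with $M=\alpha=1$ and $p=p'=\pi$. By Lemma 2 with $H=S_t$ and $v=\pi$, its conditional strong regret in round $t$ is at most $\sqrt{A\,D(\pi,\pi)}$. The Cauchy–Schwarz inequality and Lemma 1 give the bound for every prior. ∎

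This matches Theorem 1 up to a factor of order $\sqrt{\log K}$, and it matches Theorem 2 in the same sense when $A\le\sqrt K$. Larger available sets require the full algorithm. We first describe its subroutines, using the quantity
$$G=7\lambda\sqrt{MKsT}=\mathrm O\big(\lambda^3K^{3/4}\sqrt T\big).$$

**Lemma 3.** *Fix a round $t$ and a table module $k$. Suppose Peel is run on its estimates, where $R,Q\subseteq S_t$ and $\tau$ depend only on $\mathcal F_t^{k-1}$ and the table's counts. Outside a failure event of probability at most $1/T$:*

1. *every deleted column of $B$ contains a positive entry;*
2. *every deleted row $i$ with nonnegative entries satisfies $\sum_{j\in Q^\star}B_{ij}\le\tau+2\beta_i$;*
3. *$\tau|R^\star|\le2\sum_{j\in Q}\gamma_j(R^\star)$.*

**Lemma 4.** *Fix an occurrence of $\mathrm{Refine}(H,h)$ with output $v$, preceded by $k_0$ modules.*

1. *$\mathbb E\sum_t\Delta(w_t,v)\le Gh/s$.*
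2. *The regular duels of each of its modules have expected total weak regret at most $2G/M$.*
3. *Whenever it is reached, $\mathbb E[\mathbf 1\{w_t\in H\}/v(w_t)\mid\mathcal F_t^{k_0}]\le(\lambda+1)h$.*

**Lemma 5.** *Fix an occurrence of $\mathrm{Shrink}(C,H,h)$, preceded by $k_0$ modules.*

1. *Given $\mathcal F_t^{k_0}$, it declines with probability at most $\frac12$.*
2. *There are random variables $Y_t\ge0$ with $\mathbb E\sum_tY_t\le8\lambda G$ such that the following holds. If $w_t\in C$, the call does not decline, and its run of Peel does not fail, then $w_t\in C'$, $|H'|\le h/2$, and*
$$w_t\in H\setminus H'\ \Longrightarrow\ \sum_{x\in C'}\Delta(w_t,x)\le|C|\,Y_t.$$

**Theorem 4.** *For every $A\le K$,*
$$\mathcal R^{\mathrm w}=\mathrm O\Big(K^{3/4}\sqrt T\log^7(KT)+K^2\log^4(KT)\Big).$$

*Proof.* We bound the Bayesian weak regret of Algorithm 4 by separating four contributions.

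**Warm-up and Exploration.** The warm-up rounds cost at most $MK^2$. By Lemma 4(2), each module inside Refine costs at most $2G/M$.

Every other module has rate $s/h$ and draws one of its two items from the output $v$ of a call $\mathrm{Refine}(H,h)$, with $h=s$ in Step 4. Weak regret is at most the regret of that item. By Lemma 4(1), such a module costs at most $G/M$. Thus all modules together cost at most $2G$.

**Unsuccessful Rounds.** Call a regular round *unsuccessful* if a run of Peel inside Shrink fails, or if all $\lambda$ calls for some pass and some $h$ decline. By Lemma 5(1), applied successively, the latter has probability at most $2^{-\lambda}\le1/T$ for each pass and each $h$.

A round is therefore unsuccessful with probability at most $2\lambda^3/T$. The default pairs of these rounds cost at most $\lambda^3$ in total.

In a successful round, Lemma 5(2) shows that $w_t$ stays in $C$ and that each pass ends with $|H|\le s$. Each pass that does not exit halves $|C|$. Since $2^\lambda>K$, some pass exits with $|C|\ge c_0/2$, and Step 4 is reached. For the final sets $C$ and $H$, the weak regret of the default pair, averaged over its draw, is at most
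$$\mathbf 1\{w_t\in H\}\Delta(w_t,q)+\mathbf 1\{w_t\notin H\}\Delta(w_t,u_C).\tag{4}$$

**Winner on the Shortlist.** Lemma 4(3) and the tower property give
$$\mathbb E\sum_t\sum_{x\in H}\frac{\pi(x)}{v(x)}\le(\lambda+1)sT.$$
In particular, the positivity condition on $v$ in Lemma 2 holds almost surely. Rounds with $\pi(H)=0$ contribute nothing. By Lemmas 1 and 2 and the Cauchy–Schwarz inequality, the first term of (4) has expected sum at most
$$\sqrt{(\lambda+1)sT}\,\sqrt{MK\ln K/2}\le G.$$

**Winner off the Shortlist.** At the start of the last pass, $w_t\in H$. If it is absent from the final shortlist, then some call of Shrink in that pass removed it.

The input candidate set of that call had size at most $c_0$. The final set $C$ is contained in its output candidate set and has size at least $c_0/2$. By (1) and Lemma 5(2),
$$\Delta(w_t,u_C)\le2Y_t,$$
where $Y_t$ belongs to that call. Summing over the at most $\lambda^3$ occurrences of Shrink bounds the expected sum of the second term of (4) by $16\lambda^4G$.

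Altogether, the Bayesian weak regret is at most
$$MK^2+\lambda^3+3G+16\lambda^4G=\mathrm O\big(\lambda^7K^{3/4}\sqrt T+\lambda^4K^2\big).$$
This holds for every finitely supported prior, so the minimax theorem completes the proof. ∎

## 6 Conclusion

We have determined the minimax regret of sleeping dueling bandits up to logarithmic factors. Compared with a fixed item set, arbitrary availability increases strong regret by a factor of $\sqrt K$ and weak regret by a factor of $K^{1/4}$. The two notions have the same rate until about $\sqrt K$ items are available at once. Beyond that point, only strong regret continues to grow.

Three questions remain. Theorem 4 does not provide a polynomial-time policy. Its additive term leaves a gap for $K^{3/2}\ll T\ll K^{5/2}$ when $A\gg\sqrt K$. Finally, Lemma 3 requires availability to be fixed before play, and we do not know the minimax weak regret when availability can react to observed outcomes.

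# Supplementary Materials

## A Standard Tools

**Concentration** [8, Chapter 5]. A centered sub-Gaussian variable with variance proxy $\sigma^2$ exceeds $\sqrt{\lambda\sigma^2}$ in absolute value with probability at most $2e^{-\lambda/2}$. Proxies add over independent sums. A centered average of $n$ independent Bernoulli variables has proxy $1/(4n)$.

**Change of Measure** [8, Chapters 14 and 15]. Run one policy for $L$ rounds on the same available sets under two matrices $\Delta_0$ and $\Delta_1$. For any function $Z\in[0,L]$ of the history, the divergence decomposition and Pinsker's inequality give
$$|\mathbb E_1Z-\mathbb E_0Z|\le L\Big(\tfrac12\,\mathbb E_0\sum_t\mathrm{kl}\big(\tfrac12+\Delta_0(x_t,y_t),\tfrac12+\Delta_1(x_t,y_t)\big)\Big)^{1/2}.\tag{A.1}$$
Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(a,b)\ge2(a-b)^2$. For $0\le\varepsilon\le\frac14$, we also have $\mathrm{kl}(\frac12,\frac12\pm\varepsilon)\le4\varepsilon^2$ and $\mathrm{kl}(\frac12\pm\varepsilon,\frac12\mp\varepsilon)\le16\varepsilon^2$.

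**Minimax Theorem** [13]. Consider a zero-sum game with bounded payoffs in which the minimizer has finitely many pure strategies. Its minimax value over mixed strategies equals the supremum, over finitely supported mixtures of the maximizer, of the best-response value. For fixed $K$ and $T$ there are finitely many deterministic policies, so this applies to both regrets.

## B Regret Upper Bounds

### B.1 Proof of Lemma 1

For a table, charge $1/N(x,y)$ to each regular duel of $(x,y)$, using the count before the duel. The conditional expected charge in a round where the table is reached is $(\alpha/M)(V-1/T)$. The total charge is at most $K^2\ln(T+1)$. Hence
$$\mathbb E\sum_tV\le1+MK^2\ln(T+1)/\alpha\le MK^2\lambda/\alpha.$$

For a posterior module $k$, let $O_t$ be the addition to its record in round $t$, which may be empty. Since $O_t$ is $\mathcal F_{t+1}^k$-measurable, the chain rule for mutual information gives
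$$\sum_{t=1}^TI(\succ\,;O_t\mid\mathcal F_t^k)\le\ln K!\le K\ln K.$$

Given $\mathcal F_t^k$, the winner is a function of $\succ$, and the draws of the owner and of this module's pair are independent of the instance. When the module is reached, the conditional information is therefore at least
$$\frac\alpha M\sum_{x,y}p(x)p'(y)\sum_z\pi(z)\,\mathrm{kl}\big(\tfrac12+\mu_z(x,y),\tfrac12+\mu(x,y)\big)\ge\frac{2\alpha}MD(p,p').$$
Taking expectations and summing proves the claim. ∎

### B.2 Proof of Lemma 2

The left-hand side equals $\sum_{x\in H}\sum_y\pi(x)q(y)\mu_x(x,y)$. The same sum with $\mu$ in place of $\mu_x$ vanishes, because $\mu$ is skew-symmetric and $\pi\mathbf 1_H$ is proportional to $q$. By (3), the left-hand side is thus at most
$$\sum_{x\in H}\sum_yq(y)\sqrt{\pi(x)D(x,y)}=\sum_{x\in H}\sum_y\sqrt{\frac{q(y)\pi(x)}{v(x)}}\sqrt{v(x)q(y)D(x,y)}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

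### B.3 Proof of Lemma 3

**Independence.** Generate each module's outcomes from its own sequence of independent uniform variables. Condition on the instance, all owners, all randomness used to draw pairs, and the outcome variables of modules $1,\dots,k-1$.

No module reads a later module's record, and default outcomes are discarded. By induction on time, the records of modules $1,\dots,k-1$ are now fixed, as are all inputs of table $k$. The table chooses pairs from its inputs and counts alone, so its whole sequence of pairs is also fixed.

Consequently $B,R,Q,\tau$, and the proxies are deterministic, while the table's outcomes are independent Bernoulli variables. All entries of $B^1$ and $B^2$ use disjoint outcomes, so they are independent and unbiased. The stated proxies are valid because $4\lfloor N/2\rfloor\ge N$ for $N\ge2$.

**Accuracy along the Run.** Fix a row $i$, and consider a modified run that is forbidden to delete $i$. This run never reads row $i$ of $B^1$, and it visits at most $2K$ states $(R',Q')$. Except with probability $4Ke^{-\lambda/2}$, every one of these states satisfies
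$$\Big|\sum_{j\in Q'}(B^1_{ij}-B_{ij})\Big|\le\beta_i.$$
The actual run agrees with the modified run at every state in which $i$ is still present.

In the same way, a run forbidden to delete column $j$ never reads column $j$ of $B^2$. Except with the same probability, every actual state containing $j$ satisfies
$$\Big|\sum_{i\in R'}(B^2_{ij}-B_{ij})\Big|\le\gamma_j(R').$$
A union bound over at most $2K$ rows and columns gives failure probability at most $8K^2e^{-\lambda/2}\le1/T$.

**Consequences.** When a column is deleted, its true sum over $R'$ is positive, which proves (1). When row $i$ is deleted, its true sum over $Q'\supseteq Q^\star$ is at most $\tau+2\beta_i$, which proves (2).

At termination, each remaining row has true sum greater than $\tau$, and each remaining column $j$ has true sum at most $2\gamma_j(R^\star)$. Summing the remaining submatrix by rows and by columns proves (3). ∎

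### B.4 Proof of Lemma 4

Let $\Gamma_r=\mathbb E\sum_t\Delta(w_t,v_r)$. We first show that, for $1\le r\le\lambda$,
$$\Gamma_r\le7\lambda\sqrt{MKhT/\alpha_r}.\tag{B.1}$$

Fix a round. Let $V$ and $N$ belong to the table of level $r$, and put $\rho=\sqrt{\lambda V/h}$. For the analysis only, run Peel on this table's estimates of
$$B_{xy}=v_{r-1}(y)\Delta(x,y),\qquad x\in S_t,\ y\in H,$$
with $\tau=2\rho$. Since $v_{r-1}\le1/h$, every row has $\beta_x\le\rho$. By the Cauchy–Schwarz inequality and (2),
$$\sum_{y\in H}\gamma_y(R^\star)=\sum_{y\in H}v_{r-1}(y)\Big(\lambda\sum_{x\in R^\star}\frac1{N(x,y)}\Big)^{1/2}\le\sqrt{\lambda|R^\star|V}=\rho\sqrt{h|R^\star|}.$$

Unless Peel fails, Lemma 3(3) therefore gives $|R^\star|\le h$. Define $X=R^\star$ if $|R^\star|\le h$, and $X=\emptyset$ otherwise. Both $X$ and $Q^\star$ are measurable with respect to the $\sigma$-field $\mathcal F$ that defines $\pi_r$.

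By (1), row $w_t$ is nonnegative, and column $w_t$, if present, is nonpositive. Unless Peel fails, it follows that $w_t\notin H\setminus Q^\star$, and that $w_t\notin X$ implies $\Delta(w_t,v_{r-1}\mathbf 1_{Q^\star})\le4\rho$. Since $v_r\le v_{r-1}$ and $v_r\le\pi_r$,
$$\Delta(w_t,v_r)\le\mathbf 1\{w_t\in X\}\Delta(w_t,v_r)+4\rho+\tfrac12\pi_r(H\setminus Q^\star)+\tfrac12\mathbf 1\{\text{Peel fails}\}.\tag{B.2}$$
The last two terms have combined expectation at most $1/T$, because $\pi_r(H\setminus Q^\star)=\mathbb P(w_t\in H\setminus Q^\star\mid\mathcal F)$.

For the first term, write $\pi=\pi_r$. If $\pi(x)v_r(y)>0$, then $\pi(y)>0$, and $\mu_y(x,y)\le0$ by (1). Hence (3) gives
$$\mu_x(x,y)\le\mu_x(x,y)-\mu_y(x,y)\le\sqrt{D(x,y)}\,\big(\pi(x)^{-1/2}+\pi(y)^{-1/2}\big).$$
Apply the Cauchy–Schwarz inequality with weights $\pi(x)v_r(y)$ on $X\times H$. This yields
$$\mathbb E[\mathbf 1\{w_t\in X\}\Delta(w_t,v_r)\mid\mathcal F]\le\sqrt{D(\pi,v_r)}\Bigg(\sqrt{|X|}+\Big(\sum_{y\in H}\frac{v_r(y)}{\pi(y)}\Big)^{1/2}\Bigg)\le2\sqrt{h\,D(\pi,v_r)}.$$

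Now sum (B.2) over rounds. The Cauchy–Schwarz inequality and both parts of Lemma 1 give
$$\Gamma_r\le2\sqrt{\frac{hTMK\lambda}{\alpha_r}}+4\lambda\sqrt{\frac{TMK^2}{h\alpha_r}}+1.$$
Since $h\ge\sqrt K$, we have $K^2/h\le Kh$, and (B.1) follows.

**Part 1.** Substituting the value of $\alpha_r$ in (B.1) gives
$$\Gamma_r\le G\,(h/s)\,2^{\lambda-r}.\tag{B.3}$$
This also holds for $r=0$, since $\Gamma_0\le T\le2^\lambda$. The case $r=\lambda$ is the claim.

**Part 2.** In any round it owns, either module of level $r$ duels with second item $y$ with probability at most $\alpha_rv_{r-1}(y)$. By (B.3), its expected total weak regret is at most
$$\frac{\alpha_r}M\Gamma_{r-1}\le\frac{2G}M\,2^{r-\lambda}\le\frac{2G}M.$$

**Part 3.** On $H$, we have $1/v\le h+\sum_{r=1}^\lambda1/\pi_r$. Conditionally on the $\sigma$-field that defines $\pi_r$, the expectation of $\mathbf 1\{w_t\in H\}/\pi_r(w_t)$ is at most $|H|\le h$. The tower property completes the proof. ∎

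### B.5 Proof of Lemma 5

**Part 1.** By Lemma 4(3), $\mathbb E[\Lambda\mid\mathcal F_t^{k_0}]\le(\lambda+1)h$. Markov's inequality gives the claim.

**Part 2.** Write $c=|C|$, so that $c>h/2$. For every column $x\in C$, (2) and $v\le1/h$ give
$$\lambda\sum_{y\in H}\frac{v(y)^2}{N(x,y)}\le\rho^2.$$
Thus $\gamma_x(R^\star)\le\rho$, and summing over columns gives $\sum_{y\in H}\beta_y^2\le c\rho^2$. With $\tau=8c\rho/h$, Lemma 3(3) and the definition of $W$ imply
$$|R^\star|\le\frac{2c\rho}\tau=\frac h4,\qquad|W|\le\frac{c\rho^2}{\tau^2}=\frac{h^2}{64c}\le\frac h{32}.$$
Therefore $|H'|\le h/2$.

Column $w_t$ is nonpositive by (1), so Lemma 3(1) gives $w_t\in C'$. If $w_t\in H\setminus H'$, then row $w_t$ was deleted and $\beta_{w_t}\le\tau$. This row is nonnegative, so Lemma 3(2) gives
$$v(w_t)\sum_{x\in C'}\Delta(w_t,x)\le3\tau=\frac{24c\rho}h.$$
The required implication thus holds with
$$Y_t=\frac{24\rho}h\cdot\frac{\mathbf 1\{w_t\in H\}}{v(w_t)}\cdot\mathbf 1\{\Lambda\le2(\lambda+1)h\}.$$

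Both $\rho$ and $\Lambda$ are $\mathcal F_t^k$-measurable, so $\mathbb E[Y_t\mid\mathcal F_t^k]\le48(\lambda+1)\rho$. Lemma 1 with $\alpha=s/h$, together with $K\le s^2$, gives
$$\mathbb E\sum_t\rho\le\sqrt{T\cdot\frac\lambda h\cdot\frac{MK^2\lambda h}s}\le\lambda\sqrt{MKsT}=\frac G7.$$
Since $\lambda\ge7$, we conclude that $\mathbb E\sum_tY_t\le48(\lambda+1)G/7\le8\lambda G$. ∎
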